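# UNIFORM LIMIT THEOREMS UNDER LENGTH-BIASED SAMPLING AND TYPE I CENSORING WITHOUT CENSORING INDICATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a lifetime distribution $F$ under length-biased sampling and type I censoring when only the exit ages are recorded, with no censoring indicators and no entry times. The follow-up period $\tau$ is known, and lifetimes are bounded away from zero and infinity. An explicit signed estimator satisfies the uniform law of large numbers, the uniform central limit theorem and the compact law of the iterated logarithm (LIL), under Glivenko–Cantelli or Donsker conditions and envelope conditions for the observed law. Whether a probability measure can do as well depends on smoothness. Suppose that beyond $\tau$ the density of $F$ is bounded above and below. If its $L^2$ modulus of continuity is $O(\sqrt t)$, a running maximum gives a probability measure with the same uniform central limit theorem. For any concave modulus of larger order, every probability-valued estimator fails to be $\sqrt n$-consistent at some fixed $F$ and some fixed Borel set. Over large Hölder balls of order $\beta<1/2$ with hazard rate at least $\lambda$ beyond $\tau$, the setwise minimax rate of such estimators is $n^{-k\beta/(k-1+2\beta)}$, where $k=1+\lceil 1/(\tau\lambda)\rceil$, provided $1/(\tau\lambda)$ is not an integer.

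*2020 Mathematics Subject Classification.* 60F17, 60F15, 62G20, 62N02.

*Key words and phrases.* Donsker class, Length-biased sampling, Minimax rate, Missing censoring indicators.

## 1. Introduction

**1.1. Brief review.** The empirical measure of a sample has two properties that are easy to take for granted. It is a probability measure, and it obeys the uniform central limit theorem over every Donsker class without being adapted to the class. For incomplete data one would like an estimator with both properties.

For length-biased, right-censored data, the nonparametric maximum likelihood estimator was studied by Vardi (1989) and by Asgharian and Wolfson (2005). When all subjects are followed for the same time, de Uña-Álvarez (2004) found an explicit probability measure that estimates $F$. Zamini and Jomhoori (2020) gave a uniform law of large numbers, a uniform central limit theorem and a compact LIL for it under bracketing conditions. All these estimators use the censoring indicators. Methods for indicators that are missing at random, such as that of van der Laan and McKeague (1998), need some of them to be observed.

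We ask whether the two properties survive when *no* indicator is observed. Identification turns out to be simple, as it is in ordinary random censorship with a known censoring law. The contribution of the censored subjects can be estimated and subtracted. This leaves a signed measure, for which all three uniform theorems hold (Theorem 2.1). The real question is whether the negative mass can be removed. We show that half a derivative of the density is the threshold (Theorems 2.2 and 2.3). Below the threshold we find the minimax exponent, which is a step function of the follow-up time (Theorem 2.4).

The closest earlier results concern monotone corrections of estimators that are not monotone. See El Barmi and Mukerjee (2004), Westling et al. (2020), and Patra and Sen (2016), who subtract a known mixture component. Those results control the corrected function in supremum norm, which corresponds to the class of half-lines. They do not control integrals of general measurable functions, where the threshold appears.

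Bickel and Ritov (2003) asked when a good density estimator can be plugged into many functionals at once. Jacob and Thiery (2015) showed that unbiased estimators cannot in general be made nonnegative. Our upper bound in Theorem 2.4 borrows from Robins et al. (2008) the idea of correcting bias by $U$-statistics on cells shorter than $1/n$. To our knowledge, the threshold and the exponents obtained here are new.

**1.2. Length-biased sampling and type I censoring without indicators.** Let the lifetime $Y$ have distribution $F$, survival function $\bar F$, mean $\mu$ and right endpoint $b$. A subject whose age at entry is $T$ is sampled only if $T\le Y$, and leaves the study at age $Z=\min(Y,T+\tau)$. As in Zamini and Jomhoori (2020), we assume throughout:

**(i)** $T$ and $Y$ are independent.

**(ii)** $T$ is uniform on $(0,\tau_L)$, where $b\le\tau_L<\infty$.

**(iii)** The follow-up period $\tau>0$ is a known constant.

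**(iv)** $Y\ge\gamma$ for some $\gamma>0$.

We may take $\gamma\le\tau$. We also take $\tau<b$, since otherwise nobody is censored. The estimator of de Uña-Álvarez gives each uncensored $Z_i$ a weight proportional to $1/(Z_i\wedge\tau)$ and discards the others. Here the data are only the independent exit ages $Z_1,\dots,Z_n$ of sampled subjects. Their law is $H$ and their empirical measure is $H_n$. We write $m\varphi=\int\varphi\,dm$ for a measure $m$.

Put $\nu=F/\mu$ and $G=\bar F/\mu$. For a sampled subject, $(T,Y)$ has law $dt\,\nu(dy)$ on $\{0<t\le y\}$. Separating uncensored from censored subjects gives
$$H(dz)=(z\wedge\tau)\,\nu(dz)+G(z)I\{z>\tau\}\,dz. \tag{1.1}$$
Let $e_x(z)=\tau^{-1}e^{-(z-x)/\tau}I\{z>x\}$. For $x\ge\tau$, Fubini's theorem yields
$$He_x=\int_{y>x}\Big[\tau e_x(y)+\int_x^y e_x(z)\,dz\Big]\nu(dy)=G(x), \tag{1.2}$$
because the bracket equals one. Thus $H$ determines $G$ on $[\tau,\infty)$, then $\nu$ by (1.1), and then $F$. Accordingly, define
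$$G_n(x)=H_ne_x,\qquad \nu_n(dz)=\frac{H_n(dz)-G_n(z)I\{z>\tau\}\,dz}{z\wedge\tau},\qquad \tilde F_n=\frac{\nu_n}{\nu_n1}. \tag{1.3}$$
Integration gives $\nu_n(x,\infty)=G_n(x)$ for $x\ge\tau$, and hence $\nu_n1\ge\tau^{-1}e^{-b/\tau}$.

The negative part of $\tilde F_n$ has mass of order one. To remove it, let $\check\nu_n$ be the nonnegative measure that agrees with $\nu_n$ on $(0,\tau]$ and satisfies
$$\check\nu_n(x,\infty)=\sup_{y\ge x}G_n(y),\qquad x\ge\tau. \tag{1.4}$$
Then $\check F_n=\check\nu_n/\check\nu_n1$ is a probability measure on the observations, and it involves no tuning parameter.

Section 2 contains the theorems. The lemmas on which they rest are proved in Section 3.

## 2. Main Results

To avoid questions of measurability, classes $\mathcal F$ of Borel functions are taken to be countable. We write $\Phi=\sup_{\varphi\in\mathcal F}|\varphi|$ and $\|m\|_{\mathcal F}=\sup_{\varphi\in\mathcal F}|m\varphi|$. The symbol $\Rightarrow$ denotes weak convergence in $\ell^\infty(\mathcal F)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

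**Definition 2.1.** An estimator is *proper* if it is a probability measure computed from $Z_1,\dots,Z_n$, possibly with independent randomization.

**Definition 2.2.** A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

### 2.1. The Three Uniform Theorems for the Signed Estimator

Put
$$\Gamma\varphi(z)=\frac{\varphi(z)}{z\wedge\tau}-\frac1\tau\int_\tau^b\varphi(x)e_x(z)\,dx,\qquad \xi_\varphi=\mu\,\Gamma(\varphi-F\varphi). \tag{2.1}$$

**Theorem 2.1.** *Assume* (i)–(iv).

(a) *If $\mathcal F$ is $H$-Glivenko–Cantelli and $H\Phi<\infty$, then $\|\tilde F_n-F\|_{\mathcal F}\to0$ a.s.*

(b) *If $\mathcal F$ is $H$-Donsker and $H\Phi^2<\infty$, then $\sqrt n(\tilde F_n-F)\Rightarrow W$, a tight centred Gaussian process with covariance $H(\xi_\varphi\xi_{\varphi'})$.*

(c) *Under the hypotheses of* (b), *the sequence $(n/(2\log\log n))^{1/2}(\tilde F_n-F)$ is a.s. relatively compact in $\ell^\infty(\mathcal F)$, with limit set $\{\varphi\mapsto H(\xi_\varphi g):Hg^2\le1\}$.*

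*Proof.* By (1.1)–(1.3), $\nu_n\varphi=H_n\Gamma\varphi$ and $\nu\varphi=H\Gamma\varphi$. Hence $H\xi_\varphi=0$ and
$$\tilde F_n\varphi-F\varphi=\frac{(H_n-H)\xi_\varphi}{\mu\,\nu_n1},\qquad \mu\,\nu_n1\to1\ \text{ a.s.} \tag{2.2}$$
The function $\Gamma1$ is bounded, and so are the numbers $F\varphi$, because $F\le(\mu/\gamma)H$. It is therefore enough to examine the two terms of $\Gamma\varphi$.

The first term is $\varphi$ times a fixed bounded function. Such a multiplication preserves the Glivenko–Cantelli and Donsker properties of classes with an integrable envelope (van der Vaart and Wellner, 2000, and 1996, Section 2.10).

In (a), the second term contributes at most $\tau^{-1}\int_\tau^b\Phi|G_n-G|\,dx$. This tends to zero a.s. by the strong law in $L^1(\Phi\,dx)$, since $E\int_\tau^b\Phi(x)e_x(Z)\,dx\le H\Phi$. This proves (a).

For (b), let $V(z)\in L^2(\tau,b)$ be the function $x\mapsto e_x(z)/\sqrt{G(x)}$. As $e_x^2\le e_x/\tau$, (1.2) gives $E\|V(Z)\|^2\le(b-\tau)/\tau$. The integral in (2.1) equals $\langle\varphi\sqrt G,V(z)\rangle$, and $\|\varphi\sqrt G\|^2\le H\Phi^2$. By the central limit theorem in Hilbert space, these integrals form a Donsker class with a square integrable envelope. The same is then true of $\{\xi_\varphi\}$, and (2.2) gives (b).

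Every Donsker class with a square integrable envelope obeys the compact LIL (Kuelbs and Dudley, 1980; Dudley and Philipp, 1983). With (2.2), this gives (c). □

**Remark 2.1.** If the hazard rate is bounded below on $(\tau,b)$, then $H\le CF$. In that case the $L^2(F)$ bracketing condition of Zamini and Jomhoori (2020) implies the hypotheses of (b), by Ossiander (1987).

### 2.2. The Uniform Central Limit Theorem for a Proper Estimator

We add two assumptions, for some constant $L$.

**(v)** On $(\tau,b]$, $F$ has a density $f$ with $1/L\le f\le L$.

**(vi)** $\int_\tau^{b-t}|f(x+t)-f(x)|^2dx\le Lt$ for $0<t<b-\tau$.

Condition (vi) holds, for example, if $f$ is Hölder of order $1/2$ or has bounded variation. Under (v), $H$ has density $h=\tau f/\mu+G$ on $(\tau,b]$, and $cF\le H\le CF$.

**Theorem 2.2.** *Assume* (i)–(vi). *For every $F$-Donsker class $\mathcal F$ with $F\Phi^2<\infty$,*
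$$\sqrt n\,\|\check F_n-\tilde F_n\|_{\mathcal F}\xrightarrow{P}0\qquad\text{and}\qquad \sqrt n(\check F_n-F)\Rightarrow W.$$

The proof reads (1.4) as a queue, in the manner of Loynes (1962). For a finite set $\Pi\subset(\tau,b)$ and a bounded function $D\ge0$, put
$$q(z)=\sup_{z\le x\le b}\Big\{n\int_z^xD-\#(\Pi\cap(z,x])\Big\},$$
and define measures on $(\tau,b]$ by
$$\mathcal S(\Pi,D)=\sum_{z\in\Pi}\delta_z-nD\,dx,\qquad \mathcal R(\Pi,D)=\sum_{z\in\Pi}(1-q(z))^+\delta_z .$$
Both measures increase with $\Pi$ and decrease with $D$. Read from right to left, $q$ starts at $q(b)=0$, grows at rate $nD$, and falls by $q(z)\wedge1$ at each $z\in\Pi$. So $X=\mathcal R-\mathcal S$ satisfies
$$X=nD\,dx-\sum_{z\in\Pi}(q(z)\wedge1)\delta_z,\qquad X(x,b]=q(x)\ge0. \tag{2.3}$$
In particular $\mathcal R(x,b]=\sup_{x\le y\le b}\mathcal S(y,b]$. If $\Pi$ is the set of observations in $(\tau,b)$ and $D=G_n$, then $\mathcal S=n\tau\nu_n$ and $\mathcal R=n\tau\check\nu_n$ on $(\tau,b]$.

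*Proof of Theorem 2.2.* We may assume $1\in\mathcal F$. By Lemma 3.1(c), $\mathcal F$ is $H$-Donsker. Let $\sigma_1<\sigma_2<\cdots$ be the points of an independent unit-rate Poisson process, and put $\Pi(s)=\{Z_i:\sigma_i\le s\}\cap(\tau,b)$. This is a Poisson process of intensity $sh$. Write $\mathcal R,\mathcal S$ for the measures belonging to $(\Pi(\sigma_n),G_n)$. By Theorem 2.1, it suffices to prove $\|\mathcal R-\mathcal S\|_{\mathcal F}=o_P(\sqrt n)$.

With $\alpha_n(y)=(H_n-H)(y,\infty)$, integration by parts gives
$$\tau\,(G_n-G)(x)=\alpha_n(x)-\int_x^be_x(y)\alpha_n(y)\,dy. \tag{2.4}$$
Hence $\sqrt n(G_n-G)$ converges weakly, in supremum norm on $[\tau,b]$, to a continuous process. Also, $(\sigma_n-n)/\sqrt n$ is tight.

Fix $\epsilon>0$. There is thus a finite list of pairs $(j,u)$, with $j$ an integer and $u$ a Lipschitz function, having the following property. For large $n$, with probability at least $1-\epsilon$, some pair in the list satisfies
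$$s^-\le\sigma_n\le s^+\quad\text{and}\quad D^-\le G_n\le D^+,$$
where
$$s^-=n+j\epsilon\sqrt n,\qquad s^+=s^-+\epsilon\sqrt n,\qquad D^\pm=\max\{0,\,G+(u\pm\epsilon)/\sqrt n\}.$$

Let $\mathcal R^\pm,\mathcal S^\pm$ belong to $(\Pi(s^\pm),D^\mp)$. Lemma 3.3 gives $\|\mathcal R^\pm-\mathcal S^\pm\|_{\mathcal F\cup\{\Phi\}}=o_P(\sqrt n)$, simultaneously for all pairs in the list. For a pair that brackets the data, monotonicity gives $\mathcal R^-\le\mathcal R\le\mathcal R^+$ and $\mathcal S^-\le\mathcal S\le\mathcal S^+$. Therefore
$$\begin{aligned}\|\mathcal R-\mathcal S\|_{\mathcal F}&\le\|\mathcal R^--\mathcal S^-\|_{\mathcal F}+(\mathcal R^+-\mathcal R^-)\Phi+(\mathcal S^+-\mathcal S^-)\Phi\\&=2(\mathcal S^+-\mathcal S^-)\Phi+o_P(\sqrt n).\end{aligned}$$
By the law of large numbers, every pair satisfies
$$(\mathcal S^+-\mathcal S^-)\Phi\le\epsilon\sqrt n\Big(H\Phi+2\int_\tau^b\Phi\,dx+o_P(1)\Big).$$
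Since $\epsilon$ is arbitrary, the proof is complete. □

**Remark 2.2.** The limit is efficient for these data. The submodels $dF_t\propto(1+ta)\,dF$, with $a$ bounded, have scores $E[a(Y)\mid Z]-Ea(Y)$, the expectations being taken for a sampled subject. A centred $g\in L^2(H)$ orthogonal to all these scores satisfies $(y\wedge\tau)g(y)+\int_\tau^{y\vee\tau}g=0$ for $F$-almost all $y$. By (v) and Gronwall's inequality, $g=0$. So $\xi_\varphi$ is the only gradient of $F\varphi=H\Gamma\varphi/H\Gamma1$. We do not claim a LIL for $\check F_n$.

### 2.3. Sharpness of the Smoothness Condition

Theorem 2.2 covers every density satisfying (v) whose modulus of continuity is $O(\sqrt t)$. No proper estimator covers a modulus of larger order, even for classes consisting of a single indicator function.

**Theorem 2.3.** *Fix $0<\tau<b$ and a modulus $\omega$ with $\omega(t)/\sqrt t\to\infty$ as $t\to0$. For every sequence $F_n^\circ$ of proper estimators there are a Borel set $A$ and a probability density $f$ on $(\tau,b)$, bounded away from zero and infinity, such that $|f(x)-f(y)|\le C\omega(|x-y|)$ and*
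$$\sqrt n\,\big(F_n^\circ(A)-F(A)\big)\ \text{ is not bounded in probability under }F.$$

For the same $F$ and $A$, the signed estimator is $\sqrt n$-consistent. So is the estimator of de Uña-Álvarez, if the indicators are available.

The lower bounds use the following perturbations. Let $\psi:[0,1]\to[-1,1]$ be Lipschitz, with
$$\psi(0)=\psi(1)=0,\qquad\int\psi(u)\,du=\int u\psi(u)\,du=0.$$
We can make $\int|\psi|$ as close to one as we wish, by smoothing a $\pm1$ step function that has mean zero and is symmetric about $1/2$.

Divide an interval $J\subset(\tau,b)$ into $M$ cells $I_j$ of length $\Delta$. Let $\psi_j$ be $\psi$ transplanted affinely to $I_j$, and zero elsewhere. For independent fair signs $\theta_j$, put
$$g_\theta=a\sum_{j=1}^M\theta_j\psi_j,\qquad a=\omega(\Delta). \tag{2.5}$$
Adding $g_\theta$ to a density does not change its mass, its mean, or its survival function outside $J$. By concavity of $\omega$, any sum of such perturbations over disjoint intervals has modulus of continuity at most $2\operatorname{Lip}(\psi)\,\omega$. Finally, for a density $f_0$ and an integer $k\ge2$, put
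$$\kappa_k(J)=\frac{(k-1)\,\tau\sup_Jf_0}{\inf_J(\tau f_0+\bar F_0)}.$$

*Proof of Theorem 2.3.* Let $f_0$ be uniform on $(\tau,b)$, and let $J_1,J_2,\dots$ be disjoint intervals in the left half of $(\tau,b)$. Then $\sup_i\kappa_2(J_i)<1$. Choose $\psi$ with $\int|\psi|$ above this supremum.

Apply Lemma 3.4 with $k=2$ on each $J_i$. It supplies a constant $c_i$ and, for large $M_i$, a random perturbation $g^i$ and a random set $A_i\subset J_i$. Put $n_i=\lfloor1/(a_i\sqrt{\Delta_i})\rfloor$. As $M_i\to\infty$, we have $n_ia_i^2\sim a_i/\sqrt{\Delta_i}\to\infty$. So we can choose the $M_i$ such that $n_i$ increases, $a_i\le f_0/2$, and $c_ia_i\sqrt{n_i}\ge2i$.

Draw the pairs $(g^i,A_i)$ independently and put $f=f_0+\sum_ig^i$. Let $A$ be the union of those $A_i$ that are selected by independent fair coins. Conditionally on the other perturbations, Lemma 3.4 shows that at sample size $n_i$ the absolute error on $A_i$ exceeds $c_ia_i$ with probability at least $1/36$. The errors on $A$ for the two values of the $i$th coin differ by the error on $A_i$. Hence
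$$P\big(\sqrt{n_i}\,|F^\circ_{n_i}(A)-F(A)|>i\big)\ge1/72,$$
where the probability includes the choice of $(f,A)$. By the reverse Fatou lemma, there is a realization of $(f,A)$ for which the conditional probabilities have upper limit at least $1/72$. Every realization of $f$ has the required bounds and modulus. □

### 2.4. The Minimax Rate below the Threshold

Fix $0<\gamma\le\tau<b$, $\lambda>0$ and $0<\beta<1/2$. Let $\mathcal P$ be the set of distributions on $[\gamma,b]$ that satisfy (v) and, on $(\tau,b)$,
$$|f(x)-f(y)|\le L|x-y|^\beta,\qquad f\ge\lambda\bar F.$$
Define the setwise risk
$$R(F_n^\circ)=\sup_{F\in\mathcal P}\ \sup_{A\text{ Borel}}E\,|F_n^\circ(A)-F(A)|.$$
The supremum over $A$ stands outside the expectation.

**Theorem 2.4.** *Suppose that $1/(\tau\lambda)$ is not an integer, and put*
$$k=1+\Big\lceil\frac1{\tau\lambda}\Big\rceil,\qquad r_n=n^{-k\beta/(k-1+2\beta)}.$$
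*If $L$ is large enough, then for all large $n$*
$$c\,r_n\le\inf_{F_n^\circ\text{ proper}}R(F_n^\circ)\le C\,r_n,\qquad\text{whereas}\qquad R(\tilde F_n)\le Cn^{-1/2}.$$

For $\beta=1/4$, for instance, the exponent is $1/3$ when $\tau\lambda>1$, $3/10$ when $1/2<\tau\lambda<1$, and $2/7$ when $1/3<\tau\lambda<1/2$.

*Proof.* The bound for $\tilde F_n$ follows from (2.2), because $|\Gamma\varphi|\le2\|\varphi\|_\infty/\gamma$ and $\nu_n1\ge\tau^{-1}e^{-b/\tau}$. Since $(k-1)\tau\lambda>1$, the upper bound for proper estimators is Lemma 3.5.

For the lower bound, choose $\lambda_1>\lambda$ with $(k-2)\tau\lambda_1<1$. The density $f_0(x)\propto e^{-\alpha x}$ on $(\tau,b)$ has the increasing hazard rate $1/\int_0^{b-x}e^{-\alpha u}du$. Choose $\alpha\in\mathbb R$ so that this equals $\lambda_1$ at $\tau$. As $J$ shrinks to $\tau$,
$$\kappa_k(J)\to\frac{(k-1)\tau\lambda_1}{1+\tau\lambda_1}<1.$$
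Fix $J$ and $\psi$ with $\kappa_k(J)<\int|\psi|$, and take $\omega(t)=t^\beta$.

We have $f_0-\lambda\bar F_0\ge(1-\lambda/\lambda_1)f_0\ge c$. So all the densities $f_0+g_\theta$ belong to $\mathcal P$ when $L$ and $M$ are large. Let $M$ be the least integer with $n^k\Delta^{k-1+2\beta}\le1$. Then $a=\Delta^\beta\asymp r_n$, and Lemma 3.4 gives $R(F_n^\circ)\ge ca/36$. □

**Remark 2.3.** Here is an informal reason for the steps. The target is $h-G$, and $G$ hardly reacts to fine oscillations of $h$. A relative change in $h$ is therefore magnified in the target by the factor $h/(h-G)$, which can be as large as $1+1/(\tau\lambda)$. A nonnegative mass placed on a cell containing $j$ observations magnifies it by at most $j$. So a proper estimator must rely on the rare cells that contain $k$ observations. When $1/(\tau\lambda)$ is an integer, our proofs give the lower bound with $k$ and the upper bound with $k+1$, and we do not determine the rate.

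## 3. Proofs

For a finite measure $m$ and a class $\mathcal G$, put
$$\Psi(m;\mathcal G)=E\Big\|\sum_z\eta_z\delta_z\Big\|_{\mathcal G}.$$
The sum runs over a Poisson process of intensity $m$, and the $\eta_z$ are independent fair signs.

We use the standard equicontinuity criterion (van der Vaart and Wellner, 1996, Section 2.3), in the form obtained by conditioning on the number of points. Let $Q$ be a probability measure with $Q\Phi^2<\infty$. Let $\mathcal F_\epsilon$ consist of the differences of members of $\mathcal F$ that have $L^2(Q)$ norm below $\epsilon$. Then $\mathcal F$ is $Q$-Donsker if and only if it is totally bounded in $L^2(Q)$ and
$$\lim_{\epsilon\to0}\limsup_{s\to\infty}s^{-1/2}\Psi(sQ;\mathcal F_\epsilon)=0. \tag{3.1}$$
In that case $\Psi(sQ;\mathcal F)\le C\sqrt s$ for all $s>0$.

We also use the Mecke formula (Last and Penrose, 2018, Chapter 4). For a Poisson process $\Pi$ of intensity $m$ and a function $g\ge0$,
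$$E\sum_{z\in\Pi}g(z,\Pi)=\int Eg(z,\Pi+\delta_z)\,m(dz).$$

**Lemma 3.1.** (a) *$\Psi(m;\mathcal G)$ is nondecreasing in $m$.*

(b) *Let $\rho_j$ be finitely many independent random nonnegative measures of mass at most one, with $\sum_jE\rho_j\le m$. If $\mathcal G$ has an $m$-integrable envelope, then*
$$E\Big\|\sum_j(\rho_j-E\rho_j)\Big\|_{\mathcal G}\le4\Psi(m;\mathcal G).$$

(c) *Under* (v), *an $F$-Donsker class with $F\Phi^2<\infty$ is $H$-Donsker.*

*Proof.* Part (a) follows from superposition of independent Poisson processes and Jensen's inequality. Part (c) follows from (a), (3.1) and $cF\le H\le CF$.

For (b), given the $\rho_j$, draw $U_j$ independently from $\rho_j$, sending any missing mass to an extra point at which all functions vanish. By Jensen's inequality and symmetrization, the left side is at most $2E\|\sum_j\eta_j\delta_{U_j}\|_{\mathcal G}$.

Now take a Poisson(1) number of independent copies of each $U_j$. This gives a Poisson process of intensity $\sum_jE\rho_j$. Keep only the first copy of each $U_j$, when there is one, and then average over the Poisson numbers. Jensen's inequality gives
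$$\Psi\Big(\sum_jE\rho_j;\mathcal G\Big)\ge(1-e^{-1})\,E\Big\|\sum_j\eta_j\delta_{U_j}\Big\|_{\mathcal G}.$$
Together with (a), this proves (b). □

In the next two lemmas, (i)–(vi) hold and $\|\cdot\|_2$ is the norm of $L^2(H)$. The set $\Pi_n$ is a Poisson process on $(\tau,b)$ of intensity $nh_n$, where $h_n=(s_n/n)h$ and $s_n/n\to1$. The functions $D_n\ge0$ are nonrandom, have a common Lipschitz constant, and converge uniformly to $G$ on $[\tau,b]$. Let $q$ and $X_n$ belong to $(\Pi_n,D_n)$, as in (2.3).

Extend $h_n$ and $D_n$ by zero beyond $b$, and put
$$\Lambda_z(t)=n\int_z^{z+t/n}D_n-\#\big(\Pi_n\cap(z,z+t/n]\big),$$
$$S_z=\sup\{0\le t\le n(b-z):\Lambda_z(t)\ge0\}.$$
Then $q(z)=\sup_{t\ge0}\Lambda_z(t)=\sup_{t\le S_z}\Lambda_z(t)$.

**Lemma 3.2.** *For large $n$, uniformly in $z\in[\tau,b]$, $t\ge0$ and $\varphi\in L^2(H)$,*
$$Eq(z)\le C,\qquad P(S_z\ge t)\le e^{-ct},\qquad |EX_n\varphi|\le C\sqrt n\,\|\varphi\|_2 .$$

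*Proof.* By (v), $c\le h_n-D_n\le h_n\le C$ on $(\tau,b)$ for large $n$. So there are constants $\alpha,c'>0$ with $\alpha D_n-(1-e^{-\alpha})h_n\le-c'$. Then $\exp\{\alpha\Lambda_z(t)+c't\}$, $0\le t\le n(b-z)$, is a nonnegative supermartingale starting at one. Its maximal inequality gives $P(q(z)>v)\le e^{-\alpha v}$ and $P(S_z\ge t)\le e^{-c't}$. The first two claims follow.

Since $q(z)$ depends only on points to the right of $z$, the Mecke formula gives
$$EX_n(dz)=n\zeta_n(z)\,dz,\qquad \zeta_n(z)=D_n(z)-h_n(z)\,E(q(z)\wedge1).$$
We bound $\zeta_n$ by freezing the coefficients. Fix $z$, and let $N$ be a Poisson process on the line with constant intensity $h_n(z)$. Put
$$q^0(s)=\sup_{t\ge s}\{D_n(z)(t-s)-N(s,t]\}.$$
This process is stationary, and it has a finite mean by the argument above. As in (2.3),
$$q^0(0)-q^0(1)=D_n(z)-\sum_{s\in N\cap(0,1]}(q^0(s)\wedge1).$$
Taking expectations gives $D_n(z)=h_n(z)E(q^0(0)\wedge1)$. Hence $|\zeta_n(z)|\le CE|q(z)-q^0(0)|$.

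Construct $N$ and the rescaled process $n(\Pi_n-z)$ on $t>0$ from one planar Poisson process, by taking the points below the graphs of their intensities. Let $S^*$ be the larger of $S_z$ and the corresponding last time for $N$. Then $P(S^*\ge t)\le2e^{-ct}$.

Both suprema may be restricted to $[0,S^*]$. Therefore $|q(z)-q^0(0)|$ is at most
$$\int_0^{S^*}|D_n(z+t/n)-D_n(z)|\,dt$$
plus the number of points in $[0,S^*]$ that belong to only one of the two processes. Adding a planar point cannot increase $S^*$. So the Mecke formula gives
$$|\zeta_n(z)|\le C\int_0^\infty e^{-ct}\Big\{|D_n(z+t/n)-D_n(z)|+|h_n(z+t/n)-h_n(z)|\Big\}dt.$$
By (vi) and the Lipschitz bounds on $G$ and $D_n$, the expression in braces has $L^2(\tau,b)$ norm at most $C\sqrt{t/n}$. This includes the effect of the jump to zero at $b$. Minkowski's inequality gives $\|\zeta_n\|_{L^2(\tau,b)}\le C/\sqrt n$. As $h\ge c$, the third claim follows from the Cauchy–Schwarz inequality. □

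**Lemma 3.3.** *If $\mathcal F$ is $H$-Donsker and $H\Phi^2<\infty$, then $E\|X_n\|_{\mathcal F}=o(\sqrt n)$.*

*Proof.* We first split $X_n$ into pieces with a finite range of dependence. Cover $(\tau,b]$ by consecutive intervals $I_1,I_2,\dots$ of length $1/n$. For $z\in I_j$ and $l\ge1$, let $q_l(z)$ be $q(z)$ computed with $D_n$ set to zero outside $I_j\cup\dots\cup I_{j+l-1}$. Put $q_0=0$. Then $q_l\uparrow q$, and
$$X_n=nD_n\,dx-\sum_{l\ge1}\sum_j\rho_{jl},\qquad \rho_{jl}=\sum_{z\in\Pi_n\cap I_j}\big(q_l(z)\wedge1-q_{l-1}(z)\wedge1\big)\delta_z .$$
The nonnegative measures $\rho_{jl}$ have three properties.

1. The mass of $\rho_{jl}$ is at most $Cl$. Indeed, (2.3) with $x=\tau$ gives $\sum_{z\in\Pi}(q(z)\wedge1)\le n\int D$ for any $D$, and we apply this to the truncated drift.
2. The measure $\rho_{jl}$ depends only on the points in $I_j\cup\dots\cup I_{j+l-1}$. For fixed $l$, the $\rho_{jl}$ are thus independent as $j$ runs through a residue class modulo $l$.
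3. If $q_l(z)\ne q_{l-1}(z)$, then $S_z\ge l-2$. By Lemma 3.2 and the Mecke formula, $\sum_jE\rho_{jl}\le Ce^{-cl}nH$.

Apply Lemma 3.1(b) to $\rho_{jl}/(Cl)$ in each of the $l$ residue classes. For any class $\mathcal G$ with an integrable envelope, this gives
$$E\|X_n-EX_n\|_{\mathcal G}\le C\sum_{l\ge1}l^2\,\Psi(Ce^{-cl}nH;\mathcal G). \tag{3.2}$$

For a single function, $\Psi(sH;\{\varphi\})\le\sqrt s\,\|\varphi\|_2$. So (3.2) and Lemma 3.2 give $E|X_n\varphi|\le C\sqrt n\,\|\varphi\|_2$. If $\varphi$ is Lipschitz, (2.3) gives
$$X_n\varphi=\varphi(\tau)q(\tau)+\int_\tau^b\varphi'(x)q(x)\,dx,$$
and hence $E|X_n\varphi|=O(1)$. Lipschitz functions are dense, so $E|X_n\varphi|=o(\sqrt n)$ for every $\varphi\in L^2(H)$.

Finally, take a finite $\epsilon$-net of $\mathcal F$. Then
$$E\|X_n\|_{\mathcal F}\le o(\sqrt n)+C\epsilon\sqrt n+C\sum_{l\ge1}l^2\,\Psi(Ce^{-cl}nH;\mathcal F_\epsilon).$$
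After division by $\sqrt n$, the $l$th term is at most $Cl^2e^{-cl/2}$. Let $n\to\infty$ and then $\epsilon\to0$. The claim follows from (3.1) and dominated convergence. □

The next lemma is the source of both lower bounds. It uses the notation of (2.5).

**Lemma 3.4.** *Let $k\ge2$, and let $\omega$ be a modulus with $\omega(t)/\sqrt t\to\infty$ as $t\to0$. Let $f_0$ be a density on $(\tau,b)$, bounded away from zero and infinity, and suppose that $\kappa_k(J)<\int|\psi|$. Then there is $c>0$ such that, for every large $M$, a random set $A\subset J$ can be defined jointly with $\theta$ so that the following holds.*

*Let $f_1$ be any density on $(\tau,b)$ with $f_1=f_0$ and $\bar F_1=\bar F_0$ on $J$, and let $n^k\Delta^{k-1}a^2\le1$. Given $(\theta,A)$, draw the data under the distribution $F_\theta$ with density $f_1+g_\theta$. Then every proper estimator satisfies*
$$P\big(|F_n^\circ(A)-F_\theta(A)|>ca\big)\ge1/36.$$

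*Proof.* All $o(\cdot)$ terms refer to $M\to\infty$ and are uniform in $f_1$, $n$ and the estimator. We have $\sqrt\Delta=o(a)$. Also $n\Delta=o(1)$, since $(n\Delta)^k\le\Delta/a^2$.

*The posterior.* By (1.1), the density of $Z$ does not depend on $\theta$ outside $J$. On $I_j$ it equals $h_1(z)(1+\theta_ju(z))$, where $h_1$ is the density under $f_1$ and
$$u(z)=\frac{a\big(\tau\psi_j(z)+\int_z^b\psi_j\big)}{\tau f_0(z)+\bar F_0(z)},\qquad |u|\le\bar u:=\frac{a(\tau+\Delta)}{\inf_J(\tau f_0+\bar F_0)} .$$
Let $N_j$ be the number of observations in $I_j$. Given the data and any randomization, the $\theta_j$ are independent with means
$$t_j=\tanh\Big(\sum_{Z_i\in I_j}\operatorname{artanh}u(Z_i)\Big).$$
Since $\tanh$ is subadditive on $[0,\infty)$, we have $|t_j|\le N_j\bar u$.

Put $\Sigma=\sum_jN_j^2I\{N_j\ge k\}$. For $N\ge k$ we have $N^2\le2N(N-1)\cdots(N-k+1)$. Therefore
$$E\Sigma\le CM(n\Delta)^k\le Cn^k\Delta^{k-1}\le C/a^2.$$
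Fix $C_1$ such that $P(\sqrt\Sigma>C_1/a)\le1/10$.

*Three test functions.* Let $\eta_j$ be further independent fair signs, and put
$$\varphi_1=I_J,\qquad \varphi_2=\sum_j\eta_jI_{I_j},\qquad \varphi_3=\sum_j\theta_j\operatorname{sign}\psi_j,\qquad d_i=(F_n^\circ-F_\theta)\varphi_i .$$
Let $m_j=F_n^\circ(I_j)$ and $p_j=F_\theta(I_j)=F_0(I_j)$, and let $|\cdot|$ denote the Euclidean norm of such vectors. Put $r=\epsilon a$, with $\epsilon>0$ to be chosen. For large $M$ we have $|p|\le C\sqrt\Delta\le r$.

Since $d_2=\sum_j\eta_j(m_j-p_j)$, the Paley–Zygmund inequality gives
$$P(|d_2|>r)\ge\tfrac3{16}P(|m-p|>2r). \tag{3.3}$$
Consider the event
$$\mathcal E=\{|d_1|\le r,\ |m-p|\le2r,\ \sqrt\Sigma\le C_1/a\}.$$
It is determined by the data and the randomization. On $\mathcal E$ we have $|m|\le3r$. Separating the cells with $N_j<k$ from the others gives
$$\sum_jN_jm_j\le(k-1)(F_0(J)+r)+|m|\sqrt\Sigma\le(k-1)F_0(J)+3C_1\epsilon+o(1).$$
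Also $\sum_jN_jp_j\le Cn\Delta=o(1)$.

Now write
$$d_3=\sum_j\theta_jv_j-a|J|\int|\psi|,\qquad v_j=(F_n^\circ-F_0)(\operatorname{sign}\psi_j).$$
Because $F_n^\circ$ is nonnegative, $|v_j|\le m_j+p_j$. This is the essential use of properness. On $\mathcal E$, the posterior mean of $d_3$ is therefore at most
$$\bar u\sum_jN_j(m_j+p_j)-a|J|\int|\psi|\ \le\ a\Big\{|J|\Big(\kappa_k(J)-\int|\psi|\Big)+C\epsilon+o(1)\Big\}.$$
Fix $\epsilon$ so small that this is at most $-9r$ for large $M$. The posterior standard deviation of $d_3$ is at most $|m|+|p|\le4r$. Chebyshev's inequality then gives
$$P(|d_3|>r)\ge\tfrac34P(\mathcal E). \tag{3.4}$$

By (3.3), (3.4) and the definition of $\mathcal E$,
$$\sum_{i=1}^3P(|d_i|>r)\ge\tfrac3{16}\cdot\tfrac9{10}>\tfrac16 .$$
Each $\varphi_i$ is a difference of the indicators of two subsets of $J$, one of which may be empty. Choose $A$ uniformly among these six sets. The claim follows with $c=\epsilon/2$. □

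**Lemma 3.5.** *Let $0<\beta<1/2$, and let $k\ge2$ be an integer with $(k-1)\tau\lambda>1$. Then some proper estimator has setwise risk at most $Cr_n$ over $\mathcal P$, where $r_n=n^{-k\beta/(k-1+2\beta)}$.*

*Proof.* All constants are uniform over $\mathcal P$. On $(\tau,b)$, the density $h$ is Hölder of order $\beta$ and bounded above and below, and $G$ is Lipschitz.

*Construction.* Let $K=\lceil n^{k/(2(k-1+2\beta))}\rceil$. Divide $(\tau,b]$ into $K$ blocks $B$ of length $w$, and each block into $K$ cells of length $\Delta=w/K$. Then
$$w^{2\beta}\asymp\Delta^\beta\asymp r_n,\qquad n^k\Delta^{k-1}\asymp r_n^{-2},\qquad n\Delta\to0,$$
and $nw$ grows like a positive power of $n$.

Let $N_B$ be the number of observations in $B$, and let $P_B$ be their empirical distribution. For $N_B\ge k$, put
$$U_B=\frac{K^{k-1}(N_B-k)!}{N_B!}\sum I\{Z_{i_1},\dots,Z_{i_k}\text{ lie in one cell}\}\,\delta_{Z_{i_1}},\qquad V_B=\frac{kP_B-U_B}{k-1}.$$
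The sum runs over ordered $k$-tuples of distinct observations in $B$. Let $g_B=\int_BG$ and $\hat g_B=\int_BG_n$. Define $\nu^\sharp=\nu_n$ on $(0,\tau]$, and on $(\tau,b]$ put
$$\tau\nu^\sharp=H_n-\sum_B\hat g_BV_B=\sum_B\Big[\Big(\frac{N_B}n-\frac{k\hat g_B}{k-1}\Big)P_B+\frac{\hat g_B}{k-1}U_B\Big]. \tag{3.5}$$
If $\nu^\sharp$ is defined, nonnegative and nonzero, let $F^\sharp=\nu^\sharp/\nu^\sharp1$. Otherwise let $F^\sharp$ be any fixed probability measure.

*Positivity.* We have $h\ge(1+\tau\lambda)G$, $h\ge c$ and $1+\tau\lambda>k/(k-1)$. So $h-kG/(k-1)\ge2c_0$ for some $c_0>0$. Put
$$\mathcal E_1=\{N_B/n\ge H(B)-c_0w\text{ for all }B\},\qquad \mathcal E_2=\{\|G_n-G\|_\infty\le c_0/2\},$$
where the supremum norm is taken on $[\tau,b]$. On $\mathcal E_1$ we have $N_B\ge c_0nw$. On $\mathcal E_1\cap\mathcal E_2$ all coefficients in (3.5) are nonnegative.

Chernoff's bound gives $P(\mathcal E_1^c)\le Ke^{-cnw}$. By (2.4) and the Dvoretzky–Kiefer–Wolfowitz inequality, $E\|G_n-G\|_\infty^2\le C/n$. So $P(\mathcal E_1^c\cup\mathcal E_2^c)\le C/n$. On $\mathcal E_1\cap\mathcal E_2$,
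$$|F^\sharp(A)-F(A)|\le\mu\big\{|(\nu^\sharp-\nu)(A)|+|(\nu^\sharp-\nu)1|\big\}.$$
The part of $\nu^\sharp-\nu$ that comes from $H_n-H$ has expected absolute value $O(n^{-1/2})$ on each set, and $n^{-1/2}\le r_n$. It remains to show that, uniformly in Borel sets $A\subset(\tau,b]$,
$$E\,I_{\mathcal E_1}\Big|\sum_B\hat g_BV_B(A)-\int_AG\Big|\le Cr_n. \tag{3.6}$$
Condition on counts $(N_B)$ that satisfy $\mathcal E_1$. The blocks are then independent, and the points in $B$ are independent with density $h/H(B)$.

*Bias.* On $B$, put $u=wh/H(B)=1+O(w^\beta)$. The conditional mean of $P_B$ has density $u/w$. At a point $z$ of a cell $I\subset B$, the conditional mean of $U_B$ has density
$$\frac{u(z)}w\Big(\frac{KH(I)}{H(B)}\Big)^{k-1}=\frac{u(z)^k+O(\Delta^\beta)}w .$$
Now $(ku-u^k)/(k-1)=1+O((u-1)^2)$, because the linear term cancels. So the conditional mean of $V_B$ has density $(1+O(r_n))/w$. Since $g_B/w=G+O(w)$ on $B$, the conditional mean of $\sum_Bg_BV_B(A)$ is $\int_AG+O(r_n)$.

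*Variance.* Consider two $k$-tuples that share $j\ge1$ indices. The product of their terms in $U_B(A)$ vanishes unless all $2k-j$ points lie in one cell. This has conditional probability at most $CK^{-(2k-j-1)}$. Such pairs make up a fraction $O(N_B^{-j})$ of all pairs of tuples, and disjoint tuples are independent. Hence
$$\operatorname{Var}U_B(A)\le C\sum_{j=1}^k\frac{K^{j-1}}{N_B^j}\le\frac C{nw\,(n\Delta)^{k-1}} .$$
The same bound holds for $P_B(A)$. As $g_B\le Cw$ and $Kw=b-\tau$, the conditional variance of $\sum_Bg_BV_B(A)$ is at most $C/(n^k\Delta^{k-1})\le Cr_n^2$. This proves (3.6) with $g_B$ in place of $\hat g_B$.

Finally, replacing $g_B$ by $\hat g_B$ changes the sum by at most
$$\|G_n-G\|_\infty\cdot w\sum_B\big(2+U_B(B)\big).$$
By the mean and variance bounds just obtained, the second factor has a bounded second moment on $\mathcal E_1$. The Cauchy–Schwarz inequality bounds the expected change by $Cn^{-1/2}$, and (3.6) follows. □

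## References

1. M. Asgharian and D. B. Wolfson, *Asymptotic behavior of the unconditional NPMLE of the length-biased survivor function from right censored prevalent cohort data*, Ann. Statist. **33** (2005), 2109–2131.
2. P. J. Bickel and Y. Ritov, *Nonparametric estimators which can be "plugged-in"*, Ann. Statist. **31** (2003), 1033–1053.
3. J. de Uña-Álvarez, *Nonparametric estimation under length-biased sampling and Type I censoring: a moment based approach*, Ann. Inst. Statist. Math. **56** (2004), 667–681.
4. R. M. Dudley and W. Philipp, *Invariance principles for sums of Banach space valued random elements and empirical processes*, Z. Wahrsch. Verw. Gebiete **62** (1983), 509–552.
5. H. El Barmi and H. Mukerjee, *Consistent estimation of distributions with type II bias with applications in competing risks problems*, Ann. Statist. **32** (2004), 245–267.
6. P. E. Jacob and A. H. Thiery, *On nonnegative unbiased estimators*, Ann. Statist. **43** (2015), 769–784.
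7. J. Kuelbs and R. M. Dudley, *Log log laws for empirical measures*, Ann. Probab. **8** (1980), 405–418.
8. G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, Cambridge, 2018.
9. R. M. Loynes, *The stability of a queue with non-independent inter-arrival and service times*, Proc. Cambridge Philos. Soc. **58** (1962), 497–520.
10. M. Ossiander, *A central limit theorem under metric entropy with $L_2$ bracketing*, Ann. Probab. **15** (1987), 897–919.
11. R. K. Patra and B. Sen, *Estimation of a two-component mixture model with applications to multiple testing*, J. R. Stat. Soc. Ser. B **78** (2016), 869–893.
12. J. Robins, L. Li, E. Tchetgen and A. van der Vaart, *Higher order influence functions and minimax estimation of nonlinear functionals*, IMS Collections **2** (2008), 335–421.
13. M. J. van der Laan and I. W. McKeague, *Efficient estimation from right-censored data when failure indicators are missing at random*, Ann. Statist. **26** (1998), 164–182.
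14. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
15. A. W. van der Vaart and J. A. Wellner, *Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes*, High Dimensional Probability II, Birkhäuser, Boston, 2000, 115–133.
16. Y. Vardi, *Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation*, Biometrika **76** (1989), 751–761.
17. T. Westling, M. J. van der Laan and M. Carone, *Correcting an estimator of a multivariate monotone function with isotonic regression*, Electron. J. Stat. **14** (2020), 3032–3069.
18. R. Zamini and S. Jomhoori, *Uniform limit theorems under length-biased sampling and type I censoring*, Theory Stoch. Process. **25(41)** (2020), no. 2, 93–106.
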